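# Regret Bounds without Exponential Factors for Bandit Portfolio Selection with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection with a cardinality constraint, an investor holds $k$ of $d$ assets in each of $T$ rounds and competes with the best fixed portfolio of $k$ assets. We study bandit feedback, where only the returns of the chosen assets are revealed. The known regret bound, $O(\sqrt{Tk\binom dk\log T})$ by Ito et al., is vacuous until $T$ exceeds $\binom dk$. We give an algorithm whose regret is $T^{\alpha}$ times logarithmic factors, where $\alpha<1$ depends only on $k/d$ and the range of returns. When $k/d$ is a constant above an explicit threshold $p^*<1/2$, the regret is $\tilde O(T^{2/3})$ for all subexponential horizons. We prove that the exponent $2/3$ is optimal, even if factors polynomial in $d$ are allowed, and that it is unattainable when $k/(d-k)<p^*$.

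## 1 Introduction

Online portfolio selection [7] asks how to reinvest wealth repeatedly without a statistical model of the market. Ito et al. [12] introduced a version in which the investor can hold, and observe, only a limited number of assets.

The setting is as follows. Let $\mathcal S_k$ be the family of $k$-subsets of $[d]$, and let
$$\Delta^S=\{\mathbf x\ge\mathbf 0:\ \|\mathbf x\|_1\le1,\ \mathrm{supp}(\mathbf x)\subseteq S\},\qquad \mathcal X=\bigcup_{S\in\mathcal S_k}\Delta^S .$$
In round $t$, the learner chooses $S_t\in\mathcal S_k$ and $\mathbf x_t\in\Delta^{S_t}$, and then observes $r_{ti}$ for $i\in S_t$. The vectors $\mathbf r_t\in[C_1,C_2]^d$ are arbitrary but fixed in advance, and $-1<C_1<C_2$. With $f_t(\mathbf x)=\log(1+\mathbf r_t^\top\mathbf x)$, the regret is
$$R_T=\max_{\mathbf x\in\mathcal X}\sum_{t=1}^Tf_t(\mathbf x)-\sum_{t=1}^Tf_t(\mathbf x_t).$$
We write $R_T^*$ for the minimax value of $\mathbf E[R_T]$. We assume $T\ge3$, and also $C_2>0$, since otherwise cash is optimal. Hidden constants may depend on $C_1,C_2$, and $\tilde O$ also hides powers of $\log(dT)$.

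Theorem 3 of [12] gives $\mathbf E[R_T]=O(\sqrt{Tk\binom dk\log T})$, which is nearly optimal for constant $k$. When $k$ is a constant fraction of $d$, however, this bound is exponential in $d$, while the lower bound of [12] has a coefficient tending to zero. These results leave open whether anything can be learned in fewer than exponentially many rounds.

**Table 1: Regret bounds for the bandit-feedback setting.** Rows 2 and 3 assume $k^2<T\le e^{cd}$, where $\delta,\zeta>0$ are arbitrarily small constants and $c>0$ is small enough. The lower bound in row 4 assumes $4T\le(d/k-1)^{k-1}$. The quantities $\lambda,\bar\lambda,\Lambda,\bar\Lambda$ are defined in Section 3.1.

| Case | Upper bound | Lower bound |
|---|---|---|
| Ito et al. [12], large $T$ | $O\big(\sqrt{Tk\binom dk\log T}\big)$ | $\Omega\big(\sqrt{T(d/(Ck^3))^k}\big)$ |
| Fixed $k/d\in(p^*,1)$ | $\tilde O(T^{2/3})$ | $\Omega\big((T/k^2)^{2/3}\,T^{-\delta}\big)$ |
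| Fixed $k/d=p\le p^*$ | $\tilde O\big(T^{\frac2{2+\lambda((1-\zeta)p)}}\big)$ | $\Omega\big((T/k^2)^{\frac2{2+\bar\lambda(p/(1-p))}}\,T^{-\delta}\big)$ |
| Any $d\ge3k$ | $\tilde O\big(T^{2/3}+T^{1-\frac{\Lambda}{\Lambda+\log(ed/k)}}\big)$ | $\Omega\big(k^{-5}\,T^{1-\frac{\bar\Lambda}{\log(d/k-1)}}\big)$ |

Put $a=1+C_1$ and $b=1+C_2$, and define
$$p^*=\max_{\theta>0}\ \sin^2\frac{\arccos e^{-b\theta}-\arccos e^{-a\theta}}2 .$$
Our results, collected in Table 1, are the following.

- **Upper bounds (Theorem 4).** For all $d,k,T$, the factor $\binom dk$ can be replaced by logarithmic factors, at the price of an exponent of $T$ governed by $k/d$. Above $p^*$, the exponent is $2/3$ for $T\le e^{ck}$. If $k/d\ge ep^*$, it is $2/3$ for every $T$.
- **Lower bounds (Theorems 7 and 9).** At no fixed ratio $k/d<1$ is regret $\mathrm{poly}(d)\,T^{\alpha}$ possible with $\alpha<2/3$. Below the ratio $p^*/(1+p^*)$, even $\alpha=2/3$ is impossible.

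For example, suppose that returns lie within $\pm10\%$ and $k\ge d/180$. Then our regret is $\tilde O(T^{2/3})$ at every horizon, so the average regret becomes small after $\mathrm{polylog}(d)$ rounds.

The improvement is statistical, and our main algorithm does not run in polynomial time. The bound of [12] remains better at sufficiently long exponential horizons. Below the threshold, our upper and lower exponents do not coincide.

For the upper bounds, we estimate the log return of every portfolio from one random subset of assets. We express the logarithm as a mixture of exponentials, which factor over the assets, and reduce the estimation problem to an inequality about a single asset. For the lower bounds, we build a market in which every good portfolio needs all $k$ positions, so that the learner must pay to inspect further assets.

## 2 Related work

Cover [7] introduced the unconstrained problem. For the cardinality constraint with bandit feedback, we know of no published improvement on [12]. Combinatorial factors also appear in two neighboring problems. Cao et al. [3] obtain $O(\sqrt{\binom dkT}\log T)$ for online sparse regression without extra observations. Chen, Han and Wang [6] prove the rate $\Theta_k(\sqrt{d^kT})$ for combinatorial bandits with a non-polynomial link function and scalar feedback. Their lower bound has an unspecified dependence on $k$, so it does not address $k$ proportional to $d$.

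Our estimator is closest to work on lossy population recovery, where the probability of one binary string is estimated from samples with erased coordinates. Dvir et al. [9] observed that a bounded unbiased estimator exists when at least half of the coordinates survive. Moitra and Saks [13], Polyanskiy, Suresh and Wu [15], and De, O'Donnell and Servedio [8] treated higher erasure rates by duality and complex analysis. We borrow this strategy. Our functional is different, and its threshold $p^*$ is below $1/2$ and depends on the range of returns.

Several other ingredients are known. Exponential weights with separate exploration rounds follows label-efficient prediction [4]. Sparsifying a portfolio by sampling is Maurey's method [14]. Proposition 5 adapts the attribute-efficient gradient method of Hazan and Koren [11]. In the lower bounds, the hidden parity comes from [12], hiding a set smaller than $k$ appears in [6], and the change of measure follows [1]. Costly information is the usual source of $T^{2/3}$ regret in partial monitoring [5]. We add a market that enforces this cost, and a bias in the parity that locates the threshold.

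## 3 Upper bounds

### 3.1 Notation and preliminaries

For $\theta,s\ge0$ and $p\in(0,1]$, let
$$A_\theta=\frac{e^{-a\theta}+e^{-b\theta}}2,\qquad D_\theta=\frac{e^{-a\theta}-e^{-b\theta}}2,\qquad \Psi_p(s)=\sqrt{1+p\sinh^2s}.$$
Define $\lambda(p)$ as the largest $\lambda\in[0,1]$ such that
$$A_\theta+D_\theta\cosh\big((1-\lambda)s+\lambda s'\big)\le(\cosh s)^{1-\lambda}\,\Psi_p(s')^{\lambda}\qquad\text{for all }\theta,s,s'\ge0.\tag1$$
Define $\bar\lambda(p)\ge\lambda(p)$ in the same way, but requiring (1) only for $s=s'$. Both exist, because the conditions are closed and hold at $\lambda=0$. Finally, let
$$\Lambda=\operatorname{arccosh}\frac{b+a}{b-a},\qquad \bar\Lambda=-\log\max_\theta D_\theta=\log\frac{2b}{b-a}+\frac a{b-a}\log\frac ba .$$

**Lemma 1.**

1. *Each of $\lambda(p)$ and $\bar\lambda(p)$ equals $1$ if and only if $p\ge p^*$.*
2. *We have $0<p^*<1/2$ and $p^*\le\frac1{20}\log^2(b/a)$.*
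3. *For $p<1$, we have $\min\{1,\frac{2\Lambda}{\log(1/p)}\}\le\lambda(p)\le\bar\lambda(p)\le\frac{2\bar\Lambda}{\log(1/p)}$.*

The proof is in Appendix A.

We write $x_0=1-\|\mathbf x\|_1$ for the cash weight. A *$j$-sample* of $\mathbf x$ is the portfolio of empirical frequencies of $j$ independent draws from $(x_0,x_1,\dots,x_d)$. The $0$-sample is $\mathbf 0$. The support of a sample $\tilde{\mathbf x}$ lies in that of $\mathbf x$. For $j\ge1$, its return has mean $\mathbf r_t^\top\mathbf x$ and variance $O(1/j)$. Taylor's theorem, and boundedness when $j=0$, therefore give
$$\mathbf E f_t(\tilde{\mathbf x})\ge f_t(\mathbf x)-O\big(1/(j+1)\big).\tag2$$

### 3.2 Estimating log returns

Fix $p\in(0,1)$, and put $\lambda=\lambda(p)$ and $\epsilon=T^{-\lambda/(2+\lambda)}$. The next lemma, proved in Appendix B, is the main step. Its bounds do not depend on the number of assets in the portfolio.

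**Lemma 2.** *Let $\mathbf x$ be a portfolio, and let $B$ contain each element of $\mathrm{supp}(\mathbf x)$ independently with probability $p$. There is a real function $\tilde f_{\mathbf x}$ of $(B,\mathbf r|_B)$ such that, for every $\mathbf r\in[C_1,C_2]^d$,*
$$\big|\mathbf E\tilde f_{\mathbf x}-\log(1+\mathbf r^\top\mathbf x)\big|=O(\epsilon\log T),\qquad \mathbf E\tilde f_{\mathbf x}^2\le36\,\epsilon^3T\log^2T.\tag3$$

When exploring, our algorithm keeps $h<k$ positions for investment and observes a uniformly random set $J$ of $k-h$ assets. Call $(p,h)$ *compatible* if, for every $\mathbf x\in\mathcal X$, the sets $B$ and $J$ can be coupled so that $\Pr[B\not\subseteq J]\le1/T$.

**Lemma 3.** *The pair $(p,h)$ is compatible in each of the following cases:*

1. *$h=0$ and $p=k/(ed)$;*
2. *$h=\lfloor\zeta k/2\rfloor$ and $p\le(1-\zeta)k/d$, where $\zeta\in(0,1)$ and $k\ge8\zeta^{-2}\log T$.*

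The proof is in Appendix C. For a compatible pair, set $M=\epsilon^2T\log T$ and define
$$\hat f_{\mathbf x}(J,\mathbf r|_J)=\mathrm{clip}_{[-M,M]}\Big(\mathbf E\big[\tilde f_{\mathbf x}\,\mathbb 1\{B\subseteq J\}\,\big|\,J\big]\Big).\tag4$$
This quantity uses only the returns of assets in $J$.

### 3.3 Algorithm for the bandit-feedback setting

The algorithm runs exponential weights on a finite set of portfolios. Each exploration round updates all of their weights.

---

**Algorithm 1**

**Input:** $T,d,k$ and a compatible pair $(p,h)$.

1. Set $n=\lceil1/\epsilon\rceil$, $\gamma=\min\{1,(h+1)\epsilon\}$ and $\eta=\gamma/M$.
2. Let $\mathcal N=\{\mathbf x\in\mathcal X:n\mathbf x\in\mathbb Z^d\}$, and set $w_1(\mathbf x)=1$ on $\mathcal N$.
3. For $t=1,\dots,T$:
   - Draw $\mathbf u_t\in\mathcal N$ with probability proportional to $w_t$.
   - With probability $1-\gamma$, play $\mathbf x_t=\mathbf u_t$ on any $S_t\supseteq\mathrm{supp}(\mathbf u_t)$, and set $g_t\equiv0$.
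   - Otherwise, let $\mathbf x_t$ be an $h$-sample of $\mathbf u_t$, and draw a uniform $(k-h)$-subset $J_t$ of $[d]$. Play $\mathbf x_t$ on any $S_t\supseteq J_t\cup\mathrm{supp}(\mathbf x_t)$, and set $g_t(\mathbf x)=\hat f_{\mathbf x}(J_t,\mathbf r_t|_{J_t})/\gamma$.
   - Set $w_{t+1}(\mathbf x)=w_t(\mathbf x)e^{\eta g_t(\mathbf x)}$ for all $\mathbf x\in\mathcal N$.

---

As in the algorithms of [12], an asset in $S_t$ may have weight zero. If positive weights are required, spreading a fraction $1/T$ of the wealth over $S_t$ adds only $O(1)$ to the regret.

**Theorem 4.** *For every compatible pair $(p,h)$, Algorithm 1 satisfies*
$$\mathbf E[R_T]=O\Big(\frac k{h+1}\,T^{\frac2{2+\lambda(p)}}\log T\,\log(dT)\Big).\tag5$$
*Suitable choices of $(p,h)$ give the following.*

*(a) For all $d,k,T$,*
$$\mathbf E[R_T]=O\Big(T^{\frac2{2+\lambda(k/(ed))}}\log^2T\,\log(dT)\Big)=\tilde O\Big(T^{2/3}+T^{1-\frac\Lambda{\Lambda+\log(ed/k)}}\Big).$$

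*(b) If $\zeta\in(0,1)$ and $T\le e^{\zeta^2k/8}$, then*
$$\mathbf E[R_T]=O\Big(\zeta^{-1}\,T^{\frac2{2+\lambda((1-\zeta)k/d)}}\log T\,\log(dT)\Big).$$

*The exponent is $2/3$ in (a) when $k/d\ge ep^*$, and in (b) when $(1-\zeta)k/d\ge p^*$.*

The proof is in Appendix D.

**Running time.** Algorithm 1 maintains $|\mathcal N|$ weights, which is superpolynomial in general. For unrestricted $d$ and $k$, polynomial time and regret $\mathrm{poly}(d)\,T^{1-\delta}$ are incompatible unless $\mathbf{NP}\subseteq\mathbf{BPP}$ [12, Corollary 5]. At short horizons there is an efficient alternative, analyzed in Appendix E.

**Proposition 5.** *For $k\ge2$, expected regret $O\big(T/k+\sqrt{T(d/k)\log d}\big)$ is achievable in time $O(d\log d)$ per round.*

## 4 Lower bounds

Throughout this section $d>k$. The bounds apply to all learners, whatever their running time.

### 4.1 A market with costly exploration

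Choose $1\le m<k$ and set aside a set $F$ of $k-m$ assets. Partition the other assets into groups $G_1,\dots,G_m$, each of size at least $L=\lfloor(d-k+m)/m\rfloor$. Note that $mL>d-k$.

The $m$ groups and the singletons of $F$ form $k$ *classes*. Let $\pi(\mathbf x)\in\mathbb R^k$ list the total weight of $\mathbf x$ in each class. Let $\pi^\circ$ give weight $\frac1{m+1}$ to each group and $\frac1{(m+1)(k-m)}$ to each element of $F$. We mix two kinds of rounds.

**Rounds that enforce $\pi^\circ$.** Write $[\max\{C_1,0\},C_2]=[\rho_0-\rho_1,\rho_0+\rho_1]$. Draw $\boldsymbol\varepsilon$ uniformly from $\{\pm1\}^k$, and give every asset of class $j$ the return
$$\rho_0+\tfrac{\rho_1}2\big(\varepsilon_j-\boldsymbol\varepsilon^\top\pi^\circ\big).$$
Call this distribution $Q$.

**Rounds that carry a signal.** Choose biases $\beta_1,\dots,\beta_m\in[0,1)$, of which $m_0\ge1$ are zero. Under $P_0$, the assets in $F$ return $C_1$. Each $i\in G_g$ has an independent sign $z_i$ of mean $\beta_g$, and returns $C_1$ if $z_i=1$ and $C_2$ otherwise. For $\omega\in G_1\times\dots\times G_m$ and $\sigma\in(0,1/2]$, let $P_\omega$ have density $1-\sigma\prod_gz_{\omega_g}$ with respect to $P_0$.

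The market draws $\omega$ uniformly, and then draws returns i.i.d. from $(1-\kappa)Q+\kappa P_\omega$, where $\kappa=\Theta((mk)^{-2})$. For $\theta>0$, define
$$\Gamma=\prod_{g=1}^m(\beta_gA_\theta+D_\theta),\qquad X=\max_{S\in\mathcal S_k}\prod_{g=1}^m\Big(\beta_g^2+(1-\beta_g^2)\frac{|S\cap G_g|}{|G_g|}\Big).$$
Both are at most $1$. The first measures the gain from knowing $\omega$, and the second measures the information that one round reveals about it.

**Lemma 6.** *If $L^{m_0}\ge4T$, then, for some $c>0$ depending only on $C_1,C_2,\theta$,*
$$R_T^*\ge c\,\min\Big\{\frac1{\sigma^2X},\ \frac{T\sigma\Gamma}{m^3k^2}\Big\}.$$

The proof is in Appendix F.

### 4.2 Regret lower bound for a fixed ratio

**Theorem 7.** *Fix $p\in(0,1]$ and $\delta>0$. There is $c>0$, depending only on $C_1,C_2,p,\delta$, with the following property. If $\min\{1,k/(d-k)\}\le p$ and $k^2<T\le e^{c\min\{k,d-k\}}$, then*
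$$R_T^*\ge c\,(T/k^2)^{\frac2{2+\bar\lambda(p)}}\,T^{-\delta}.$$

The proof is in Appendix G. The choice $p=1$ applies to every ratio and gives the exponent $2/3$. Proposition 5 shows that some polynomial loss in $k$ is necessary.

**Corollary 8.** *Let $T\to\infty$ with $k/d\to p_\infty\in(0,1)$, $\log T=o(d)$ and $\log d=o(\log T)$.*

1. *If $p_\infty>p^*$, then $R_T^*=T^{2/3+o(1)}$.*
2. *If $p_\infty<p^*/(1+p^*)$, then $\liminf\,\log R_T^*/\log T>2/3$.*

*Proof.* For part 1, use Theorem 4(b) with a small fixed $\zeta$, and Theorem 7 with $p=1$ and arbitrarily small $\delta$. For part 2, use Theorem 7 with $p_\infty/(1-p_\infty)<p<p^*$, for which $\bar\lambda(p)<1$ by Lemma 1. ∎

Theorem 7 also explains why Theorem 4 must give up the rate $\sqrt T$. At a fixed ratio, suppose that $R_T^*\le K(d)\sqrt T\,\mathrm{polylog}(T)$ for all $T$. Taking $T=\lfloor e^{c'd}\rfloor$ for a small $c'>0$ shows that $K(d)=e^{\Omega(d)}$.

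### 4.3 Regret lower bound for a small ratio

The next bound, also proved in Appendix G, is uniform in $k/d$. It shows that the form $1-\Theta(1/\log(d/k))$ of the exponent in Theorem 4(a) is necessary.

**Theorem 9.** *Let $d\ge3k$ and $q=(d-k)/k$. If $4T\le q^{k-1}$, then $R_T^*=\Omega\big(k^{-5}\,T^{1-\bar\Lambda/\log q}\big)$.*

## 5 Numerical evaluation

We report no experiments. Table 2 evaluates our formulas for three ranges of returns, the last two of which are used in [12]. The column for $p^*$ comes from Lemma 1. In each case, the two thresholds in Corollary 8 differ by less than $7\%$.

**Table 2: Constants for three ranges of returns.**

| $(C_1,C_2)$ | Upper bound on $p^*$ | $\Lambda$ | $\bar\Lambda$ |
|---|---|---|---|
| $(-0.1,\,0.1)$ | $0.00202$ | $2.99$ | $3.30$ |
| $(-0.5,\,0.5)$ | $0.0604$ | $1.32$ | $1.65$ |
| $(-0.34,\,1.04)$ | $0.0637$ | $1.29$ | $1.62$ |

## References

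[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.

[3] X. Cao, J. Li, L. Liang, M. Xu, X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

[4] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

[5] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

[6] X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.

[7] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[8] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[9] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.

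[10] E. Hazan. *Introduction to Online Convex Optimization.* Foundations and Trends in Optimization, 2016.

[11] E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.

[12] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Regret bounds for online portfolio selection with a cardinality constraint. *NeurIPS*, 2018.

[13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[16] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

# Appendix

## A Proof of Lemma 1

*Part 1.* For $\theta>0$, define $0<\psi<\varphi$ with $\varphi+\psi<\pi/2$ by
$$e^{-a\theta}=\cos(\varphi-\psi),\qquad e^{-b\theta}=\cos(\varphi+\psi).\tag6$$
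Then $A_\theta=\cos\varphi\cos\psi$, $D_\theta=\sin\varphi\sin\psi$ and $p^*=\max_\theta\sin^2\psi$. By Cauchy–Schwarz,
$$(A_\theta+D_\theta\cosh s)^2\le\cos^2\psi+\sin^2\psi\cosh^2s=1+\sin^2\psi\,\sinh^2s .$$
Equality holds at the $s>0$ with $\cosh s=\tan\varphi/\tan\psi$. For $\lambda=1$, both versions of (1) say that $A_\theta+D_\theta\cosh s\le\Psi_p(s)$ for all $\theta,s$. They therefore hold exactly when $p\ge p^*$.

*Part 2.* The angle $\psi$ lies in $(0,\pi/4)$ and tends to $0$ as $\theta\to0$ or $\theta\to\infty$. So the maximum is attained and $0<p^*<1/2$. Since $e^{2u}-1\ge2u+2u^2+\frac43u^3\ge5u^2$ for $u\ge0$, we also have
$$2\psi=\int_{a\theta}^{b\theta}\frac{du}{\sqrt{e^{2u}-1}}\le\frac{\log(b/a)}{\sqrt5}.$$

*Part 3.* Letting $s=s'\to\infty$ in (1) gives $D_\theta\le p^{\lambda/2}$ for all $\theta$. This is the bound on $\bar\lambda$.

For the bound on $\lambda$, abbreviate $A=A_\theta$ and $D=D_\theta$. Convexity of $\sinh$ on $[0,\infty)$ gives
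$$2D\cosh\Lambda=2e^{-\frac{(a+b)\theta}2}\,\frac{b+a}{b-a}\sinh\frac{(b-a)\theta}2\le1-e^{-(a+b)\theta}=1-A^2+D^2 .$$
Hence $1-D\cosh\Lambda>0$ and $(1-D\cosh\Lambda)^2-(D\sinh\Lambda)^2\ge A^2$. For $P\ge|P'|$ we have $P\cosh u-P'\sinh u\ge\sqrt{P^2-P'^2}$. Applying this with $P=1-D\cosh\Lambda$ and $P'=D\sinh\Lambda$ yields
$$A+D\cosh(u+\Lambda)\le\cosh u\qquad(u\ge0).\tag7$$

Put $s_0=\frac12\log(1/p)$. For $s'\ge s_0$ we have $e^{-s_0}\sinh s'\ge\sinh(s'-s_0)$. Thus $\Psi_p(s')\ge\cosh((s'-s_0)_+)$ for all $s'\ge0$.

Now take $\lambda=\min\{1,\Lambda/s_0\}$ and $u=(1-\lambda)s+\lambda(s'-s_0)_+$. The left side of (1) is at most $A+D\cosh(u+\Lambda)$. The right side is at least $\cosh u$, by convexity of $\log\cosh$. So (7) implies (1). ∎

## B Proof of Lemma 2

Write $y_i=1+r_i\in[a,b]$, $I=\mathrm{supp}(\mathbf x)$ and $\tau=T^{1/(2+\lambda)}$. Then $\epsilon=\tau^{-\lambda}$ and $\tau^{2-2\lambda}=\epsilon^3T$. We may assume $I\ne\emptyset$. Lemma 1 gives $\lambda>0$.

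We first show that, for any positive numbers $(\theta_i)_{i\in I}$, the product $U=\prod_{i\in I}e^{-\theta_iy_i}$ has a real estimator $\hat U(B,\mathbf y|_B)$ with
$$|\mathbf E\hat U-U|\le2\tau^{-\lambda},\qquad(\mathbf E\hat U^2)^{1/2}\le2\tau^{1-\lambda}\qquad\text{for all }\mathbf y\in[a,b]^I.\tag8$$

**Step 1: the case $\lambda=1$.** Here $p\ge p^*$. With the angles from (6), let $c_\theta=\cos\varphi/\cos\psi$, and set
$$\hat U=\prod_{i\in I}\Big(c_{\theta_i}+\frac{\mathbb 1\{i\in B\}}p\big(e^{-\theta_iy_i}-c_{\theta_i}\big)\Big).$$
The factors are independent. A factor has mean $u=e^{-\theta y}$ and second moment $u^2+\frac{1-p}p(u-c_\theta)^2$. The latter is convex in $u$, so it is largest at an endpoint $u=\cos(\varphi\mp\psi)$. There, $u-c_\theta=\pm\sin(\varphi\mp\psi)\tan\psi$. Since $p\ge\sin^2\psi$, we have $\frac{1-p}p\tan^2\psi\le1$, so the second moment is at most $1$. Thus $\mathbf E\hat U=U$ and $\mathbf E\hat U^2\le1$.

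**Step 2: one asset when $0<\lambda<1$.** Let $\mathcal F$ be the set of bounded continuous maps from the strip $\{0\le\operatorname{Re}z\le1\}$ to $\mathbb C^2$ that are analytic in its interior. Two norms $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ on $\mathbb C^2$ define the interpolated norm
$$\|u\|_{[\lambda]}=\inf\Big\{\max_{j=0,1}\ \sup_{\operatorname{Re}z=j}\|\Phi(z)\|_{(j)}:\ \Phi\in\mathcal F,\ \Phi(\lambda)=u\Big\}.$$
We use three classical facts.

- *Calderón's duality theorem* [2, §4.5]. In finite dimension, the dual of the interpolated norm equals the interpolated norm of the two dual norms.
- *Vesentini's theorem* [16, §6.4]. The logarithm of the spectral radius of an analytic matrix-valued function is subharmonic.
- *The three-lines theorem* [16, §2.3]. Let $H\ge0$ be bounded and continuous on the strip, with $\log H$ subharmonic inside. If $H\le M_j$ on $\operatorname{Re}z=j$, then $H(\lambda)\le M_0^{1-\lambda}M_1^\lambda$.

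Index the coordinates of $\mathbb C^2$ by $a$ and $b$, and take
$$\|u\|_{(0)}=\max_y|u_y|,\qquad\|u\|_{(1)}=\min_{c,v:\ u_y=(1-p)c+pv_y}\ \max_y\sqrt{(1-p)|c|^2+p|v_y|^2}.$$
Here $c$ is the value reported for an unobserved asset, and $v_y$ is the value reported on observing $y$. Under the pairing $\langle\nu,u\rangle=\nu_au_a+\nu_bu_b$, Cauchy–Schwarz gives the dual norms
$$\|\nu\|_{(0)}^*=|\nu_a|+|\nu_b|,\qquad\|\nu\|_{(1)}^*=\sqrt{(1-p)|\nu_a+\nu_b|^2+p(|\nu_a|+|\nu_b|)^2}.$$
We claim that
$$u^\theta=(e^{-a\theta},e^{-b\theta})\quad\text{satisfies}\quad\|u^\theta\|_{[\lambda]}\le1.\tag9$$

By duality, it suffices to prove $|\langle\nu(\lambda),u^\theta\rangle|\le1$ for every $\nu\in\mathcal F$ with $\|\nu(z)\|_{(j)}^*\le1$ on $\operatorname{Re}z=j$. Write $\nu_\pm=\nu_a\pm\nu_b$. Vectors with $\nu_+\ne0$ are dense in the open dual unit ball, so we may assume $\nu_+(\lambda)\ne0$.

Let $\varrho(z)$ be the larger modulus of a root of the polynomial $w^2-2\nu_-(z)w+\nu_+(z)^2$. Vesentini's theorem, applied to the companion matrix, shows that $\log\varrho$ is subharmonic. The roots are $(\sqrt{\nu_a}\pm i\sqrt{\nu_b})^2$, so their moduli have product $|\nu_+|^2$ and sum $2(|\nu_a|+|\nu_b|)$. Wherever $\nu_+\ne0$, we can therefore write $\varrho=|\nu_+|e^{s}$ with $s=s(z)\ge0$, and
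$$\|\nu\|_{(0)}^*=|\nu_+|\cosh s,\qquad\|\nu\|_{(1)}^*=|\nu_+|\Psi_p(s).\tag{10}$$

The function $\ell(s)=\log(A_\theta+D_\theta\cosh s)$ is convex. Put $s_\star=s(\lambda)$ and $\alpha=\ell'(s_\star)\in[0,1)$. The function $H=\varrho^\alpha|\nu_+|^{1-\alpha}$ is bounded and continuous, and its logarithm is subharmonic. It equals $|\nu_+|e^{\alpha s}$ where $\nu_+\ne0$, and it vanishes elsewhere. The three-lines theorem, (10) and (1) give
$$|\nu_+(\lambda)|e^{\alpha s_\star}\le\sup_{s,s'\ge0}\frac{e^{\alpha((1-\lambda)s+\lambda s')}}{(\cosh s)^{1-\lambda}\Psi_p(s')^\lambda}\le\sup_{s\ge0}e^{\alpha s-\ell(s)}=e^{\alpha s_\star-\ell(s_\star)}.$$
Since $|\nu_-|\le|\nu_a|+|\nu_b|$, at $z=\lambda$ we obtain
$$|\langle\nu,u^\theta\rangle|=|A_\theta\nu_++D_\theta\nu_-|\le|\nu_+|e^{\ell(s_\star)}\le1 .$$
This proves (9).

**Step 3: products when $0<\lambda<1$.** By (9), choose $\Phi_i\in\mathcal F$ with $\Phi_i(\lambda)=u^{\theta_i}$ and boundary norms at most $2^{1/|I|}$. On $\operatorname{Re}z=1$, let $c_i(z),v_i(z)$ attain the minimum defining $\|\Phi_i(z)\|_{(1)}$. The minimizer is unique by strict convexity, and hence continuous in $z$.

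For $y\in[a,b]$, the number $e^{-\theta_iy}$ is a convex combination of $e^{-\theta_ia}$ and $e^{-\theta_ib}$. Define $\Phi_i(z,y)$ and $v_i(z,y)$ as the same combination of the coordinates of $\Phi_i(z)$ and $v_i(z)$. By convexity,

- $|\Phi_i(z,y)|\le2^{1/|I|}$ on $\operatorname{Re}z=0$;
- $(1-p)|c_i(z)|^2+p|v_i(z,y)|^2\le4^{1/|I|}$ on $\operatorname{Re}z=1$.

Let $\mu_\lambda$ be the harmonic measure of the strip at $\lambda$, a probability measure on the two boundary lines. Then
$$U=\int\tau^{z-\lambda}\prod_{i\in I}\Phi_i(z,y_i)\,d\mu_\lambda(z).\tag{11}$$
Define
$$\hat U=\operatorname{Re}\int_{\operatorname{Re}z=1}\tau^{z-\lambda}\prod_{i\in B}v_i(z,y_i)\prod_{i\in I\setminus B}c_i(z)\,d\mu_\lambda(z).$$
By independence, $\mathbf E\hat U$ is the real part of the contribution of $\operatorname{Re}z=1$ to (11). The other line contributes at most $2\tau^{-\lambda}$ in modulus. For each $z$, the integrand of $\hat U$ has second absolute moment at most $4\tau^{2-2\lambda}$. Minkowski's inequality now gives (8).

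**Step 4: the logarithm.** The wealth factor $W=1+\mathbf r^\top\mathbf x=x_0+\sum_ix_iy_i$ lies in $[\min\{a,1\},b]$. Frullani's formula states that
$$\log W=\int_0^\infty\big(e^{-\xi}-e^{-\xi W}\big)\frac{d\xi}\xi.\tag{12}$$
We have $|e^{-\xi}-e^{-\xi W}|/\xi\le be^{-\xi\min\{a,1\}}$, so restricting the integral to $[1/T,T]$ changes it by $O(1/T)$. A sufficiently fine Riemann sum then gives nodes $\xi_j>0$ and weights $w_j\ge0$, with $\sum_jw_j=2\log T$, such that uniformly in $W$,
$$\log W=\sum_jw_j\big(e^{-\xi_j}-e^{-\xi_jW}\big)+O(1/T).$$
Let $\hat U_j$ be the estimator in (8) for $\theta_i=\xi_jx_i$, and put
$$\tilde f_{\mathbf x}=\sum_jw_j\big(e^{-\xi_j}-e^{-\xi_jx_0}\hat U_j\big).$$
Its bias is at most $4\epsilon\log T+O(1/T)$. Its root mean square is at most $2(1+2\tau^{1-\lambda})\log T\le6\tau^{1-\lambda}\log T$. This proves (3). ∎

## C Proof of Lemma 3

*Case 1.* Take a $k$-set $I\supseteq\mathrm{supp}(\mathbf x)$, and let $B'$ contain each element of $I$ independently with probability $p$. The ratio
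$$\frac{\Pr[|J\cap I|=j]}{\Pr[|B'|=j]}=\frac{\binom{d-k}{k-j}}{\binom dk\,p^j(1-p)^{k-j}}$$
is log-concave in $j$, with no internal zeros. It is at least $1$ at $j=k$, because $\binom dk\le(ed/k)^k$. The set where it is at least $1$ is therefore an interval ending at $k$. Hence $|J\cap I|$ stochastically dominates $|B'|$. Both sets are uniform given their sizes, so they can be coupled with $B'\subseteq J$. Take $B=B'\cap\mathrm{supp}(\mathbf x)$.

*Case 2.* Let $B'$ contain each element of $[d]$ independently with probability $p$. If $|B'|\le k-h$, extend it uniformly to a $(k-h)$-set $J$. Otherwise draw $J$ uniformly. By symmetry, $J$ is uniform. Since $\mathbf E|B'|\le(1-\zeta)k$ and $k-h\ge(1-\zeta/2)k$, Bernstein's inequality gives
$$\Pr[|B'|>k-h]\le e^{-\zeta^2k/8}\le1/T .$$
Again take $B=B'\cap\mathrm{supp}(\mathbf x)$. ∎

## D Proof of Theorem 4

Put $V=36\epsilon^3T\log^2T$. We first check that $\hat f_{\mathbf x}$ also satisfies (3). None of the operations in (4) increases the second moment. The indicator changes the mean by at most $\sqrt{V/T}\le6\epsilon\log T$, by Cauchy–Schwarz. Clipping changes it by at most $V/M=36\epsilon\log T$.

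Let $q_t=w_t/\|w_t\|_1$. Since $\eta|g_t|\le1$, the standard exponential-weights inequality (see, e.g., [10]) gives, for each $\mathbf x\in\mathcal N$,
$$\sum_tg_t(\mathbf x)-\sum_t\langle q_t,g_t\rangle\le\frac{\log|\mathcal N|}\eta+\eta\sum_t\langle q_t,g_t^2\rangle.\tag{13}$$
Given the past, $g_t(\mathbf x)$ has mean $f_t(\mathbf x)+O(\epsilon\log T)$ and second moment at most $V/\gamma$. Taking expectations and using $\eta V/\gamma=36\epsilon\log T$, we get
$$\max_{\mathbf x\in\mathcal N}\sum_tf_t(\mathbf x)-\mathbf E\sum_tf_t(\mathbf u_t)\le O(\epsilon T\log T)\Big(1+\frac{\epsilon\log|\mathcal N|}\gamma\Big).\tag{14}$$

Two further losses must be added, and (2) bounds both. An $n$-sample of the best portfolio in $\mathcal X$ lies in $\mathcal N$, so restricting the comparator to $\mathcal N$ costs $O(T/n)=O(\epsilon T)$. Playing $\mathbf x_t$ in place of $\mathbf u_t$ costs $O(\gamma T/(h+1))=O(\epsilon T)$.

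Finally, $|\mathcal N|\le\min\{(d+1)^n,(d(n+1))^k\}$, so $\log|\mathcal N|=O(\min\{n,k\}\log(dT))$. Moreover,
$$\frac{\epsilon\min\{n,k\}}\gamma\le\max\Big\{\epsilon n,\ \frac k{h+1}\Big\}\le\frac{2k}{h+1}.$$
Substituting this into (14) and using $\epsilon T=T^{2/(2+\lambda)}$ proves (5).

Part (b) follows from case 2 of Lemma 3. For part (a), take $p=k/(ed)$. If $k\ge32\log T$, use case 2 with $\zeta=1/2$. Otherwise use case 1. In either case $k/(h+1)=O(\log T)$. The remaining statements follow from Lemma 1. ∎

## E Proof of Proposition 5

Run exponential weights over the $d$ assets and cash, and regard the normalized weights as a portfolio $\mathbf u_t$. Let $h=\lfloor k/2\rfloor$. In every round, play an $h$-sample $\mathbf x_t$ of $\mathbf u_t$, and also observe an independent uniform $(k-h)$-set $J_t$. Use the gain $0$ for cash, and for asset $i$ use
$$g_{ti}=\frac d{k-h}\,\mathbb 1\{i\in J_t\}\,\frac{r_{ti}}{1+\mathbf r_t^\top\mathbf x_t}.$$
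Condition on the past. Taylor's theorem for $W\mapsto1/W$ gives $\mathbf Eg_{ti}=\partial_if_t(\mathbf u_t)+O(1/k)$. Also, $|g_{ti}|$ and $\mathbf Eg_{ti}^2$ are both $O(d/k)$.

For a small constant $c$ and $\eta\le ck/d$, concavity of $f_t$, (13) and (2) bound the expected regret by
$$O\big(T/k+(\log d)/\eta+\eta Td/k\big).$$
If $T\ge(d/k)\log d$, take $\eta=c\sqrt{k\log d/(dT)}$. Otherwise the claimed bound is $\Omega(T)$ and holds trivially. ∎

## F Proof of Lemma 6

Put $\mu=1/((m+1)k)$, which is at most every entry of $\pi^\circ$. Write $W=1+\mathbf r^\top\mathbf x$.

**Step 1: good portfolios meet every class.** Under $Q$,
$$Y:=\mathbf r^\top\mathbf x-\rho_0=-\rho_0x_0+\tfrac{\rho_1}2\,\boldsymbol\varepsilon^\top\big(\pi(\mathbf x)-\pi^\circ+x_0\pi^\circ\big).$$
Thus $\mathbf EY\le0$. Since $\rho_0\ge\rho_1>0$ and $\|\pi^\circ\|_2\le1$,
$$\mathbf EY^2\ge\tfrac{\rho_1^2}4\Big(\|x_0\pi^\circ\|_2^2+\|\pi(\mathbf x)-\pi^\circ+x_0\pi^\circ\|_2^2\Big)\ge\tfrac{\rho_1^2}8\|\pi(\mathbf x)-\pi^\circ\|_2^2 .$$
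The second derivative of $\log$ is at most $-1/b^2$ on $[1,b]$. With $c_0=\rho_1^2/(16b^2)$, it follows that
$$\mathbf E_Q\log W\le\log(1+\rho_0)-c_0\|\pi(\mathbf x)-\pi^\circ\|_2^2,$$
with equality when $\pi(\mathbf x)=\pi^\circ$.

The values of $\log W$ lie in an interval of length $c_1=\log(b/\min\{a,1\})$. Set
$$\kappa=\mu^2\min\{1/2,\ c_0/(8c_1)\}.$$
Let $\mathcal D_\omega=(1-\kappa)Q+\kappa P_\omega$ and $V_\omega(\mathbf x)=\mathbf E_{\mathcal D_\omega}\log W$, where we also allow $\omega=0$. Call $\max_{\mathcal X}V_\omega-V_\omega(\mathbf x)$ the *gap* of $\mathbf x$. Some portfolio in $\mathcal X$ has class weights $\pi^\circ$. Comparing with it shows that the gap of $\mathbf x$ is at least
$$\tfrac{c_0}2\big(\|\pi(\mathbf x)-\pi^\circ\|_2^2-\mu^2/4\big).\tag{15}$$

Call a round a *probe* if $S_t$ misses a class. By (15), a probe has gap at least $3c_0\mu^2/8=\Omega(\kappa)$. In any other round, $S_t$ contains exactly one asset from each class.

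Also by (15), a maximizer of $V_0$ satisfies $\|\pi(\mathbf x)-\pi^\circ\|_2\le\mu/2$, so it holds exactly one asset from each class. The function $V_0$ is invariant under permutations within groups. Hence, for every $\omega$, it has a maximizer $\mathbf x^\omega$ supported on $F\cup\{\omega_1,\dots,\omega_m\}$, and
$$\big|(m+1)x^\omega_{\omega_g}-1\big|\le\frac1{2k}\qquad(g=1,\dots,m).\tag{16}$$

**Step 2: the gain from knowing $\omega$.** Let $\chi=\prod_gz_{\omega_g}$. It has mean zero under $P_0$, because $m_0\ge1$. By (12), $V_\omega=V_0+\kappa\sigma H_\omega$, where
$$H_\omega(\mathbf x)=-\mathbf E_{P_0}[\chi\log W]=\int_0^\infty\mathbf E_{P_0}\big[\chi e^{-\xi W}\big]\frac{d\xi}\xi .$$
For an asset in a group, $e^{-u(1+r_i)}=A_u+D_uz_i$. Let $W'$ be the contribution of cash and $F$ to $W$ at $\mathbf x^\omega$. It is deterministic under $P_0$, and $W'\le2b/(m+1)$ by (16). With $u_g=\xi x^\omega_{\omega_g}$,
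$$H_\omega(\mathbf x^\omega)=\int_0^\infty e^{-\xi W'}\prod_g\big(\beta_gA_{u_g}+D_{u_g}\big)\frac{d\xi}\xi .$$

The integrand is nonnegative, so we may restrict to $1\le\xi/((m+1)\theta)\le1+1/m$. This interval has measure at least $1/(2m)$ under $d\xi/\xi$. On it, $\xi W'\le4b\theta$, $u_g\in[\theta/2,3\theta]$ and $|u_g-\theta|\le2\theta/m$.

The map $u\mapsto\log(\beta A_u+D_u)$ is Lipschitz on $[\theta/2,3\theta]$, uniformly in $\beta\in[0,1]$. So the product of the $m$ factors is $\Omega(\Gamma)$, and
$$H_\omega(\mathbf x^\omega)=\Omega(\Gamma/m).$$

Call a round a *hit* if it is not a probe and $S_t$ contains $\omega_g$ for every $g$ with $\beta_g=0$. In a round that is neither a probe nor a hit, $\chi$ contains an independent sign of mean zero that lies outside $S_t$. Then $H_\omega(\mathbf x_t)=0$, and the feedback has the same law under $\mathcal D_\omega$ as under $\mathcal D_0$. Comparing with $\mathbf x^\omega$ shows that the gap of such a round is $\Omega(\kappa\sigma\Gamma/m)$.

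**Step 3: the information in a probe.** Fix $S\in\mathcal S_k$. The density of $P_\omega|_S$ with respect to $P_0|_S$ is $1-\sigma Z$, where
$$Z=\prod_{g:\,\omega_g\in S}z_{\omega_g}\prod_{g:\,\omega_g\notin S}\beta_g,\qquad\mathbf E_{P_0}Z=0 .$$
Joint convexity of relative entropy and the inequality $-\log(1-u)\le u+u^2$ for $|u|\le1/2$ give
$$\mathrm{KL}\big(\mathcal D_0|_S\,\big\|\,\mathcal D_\omega|_S\big)\le\kappa\sigma^2\prod_{g:\,\omega_g\notin S}\beta_g^2.\tag{17}$$
The average of the right side over $\omega$ is at most $\kappa\sigma^2X$.

**Step 4: change of measure.** By conditioning on its internal randomness, we may assume that the learner is deterministic. Let $N=\lfloor1/(8\kappa\sigma^2X)\rfloor$. Let $\mathcal E_\omega$ be the event that some hit is preceded by at most $N$ probes.

Under $\mathcal D_0$, the learner's choices do not depend on $\omega$. Each round is a hit for at most a fraction $L^{-m_0}$ of all $\omega$. So the average of $\Pr_0[\mathcal E_\omega]$ over $\omega$ is at most $TL^{-m_0}\le1/4$.

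For fixed $\omega$, stop the interaction just before the feedback of the first hit or of the $(N+1)$-st probe, whichever comes first. If neither occurs, stop after round $T$. The stopped history determines $\mathcal E_\omega$.

By the chain rule and Step 2, only probes contribute to the relative entropy between the laws of this history under $\mathcal D_0$ and $\mathcal D_\omega$. That entropy is thus at most the $\mathcal D_0$-expectation of the sum of (17) over the first $N$ probes. The law of these probes under $\mathcal D_0$ does not involve $\omega$. Hence the average entropy is at most $N\kappa\sigma^2X\le1/8$. By the inequalities of Pinsker and Jensen, the average of $\Pr_\omega[\mathcal E_\omega]$ is at most $1/4+1/4=1/2$.

Outside $\mathcal E_\omega$, one of two things happens.

- There are at least $N+1$ probes. The gaps then sum to $\Omega((N+1)\kappa)=\Omega(1/(\sigma^2X))$.
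- There is no hit. Every round then has gap $\Omega(\kappa\sigma\Gamma/m)$, so the gaps sum to $\Omega(T\sigma\Gamma/(m^3k^2))$.

All gaps are nonnegative. Since $\mathbf r_t$ is independent of $\mathbf x_t$ given $\omega$, the expected regret is at least the expected sum of the gaps. The lemma follows. ∎

## G Proofs of Theorems 7 and 9

**Proof of Theorem 7.** Put $T_1=T/k^2>1$. Constants in this proof may also depend on $p$ and $\delta$. In each case below, we first fix $\theta$. We then set $m_0=\lceil\iota\log T\rceil$, where $\iota>0$ satisfies $(e/D_\theta)^\iota\le e^{\delta/4}$. Both $e^{-m_0}$ and $D_\theta^{m_0}$ are then $\Omega(T^{-\delta/4})$. The hypotheses of Lemma 6 are checked at the end.

*Case $\bar\lambda(p)=1$.* Take $\theta=1$, $m=m_0$ and $\sigma=T_1^{-1/3}/2$. Since $X\le1$ and $\Gamma=D_\theta^{m_0}$, Lemma 6 gives
$$R_T^*=\Omega\big(T_1^{2/3}\,T^{-\delta/4}/m^3\big).$$

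*Case $\bar\lambda(p)<1$.* Here $p<p^*<1$, so $k/(d-k)\le p$. Choose $\lambda\in(\bar\lambda(p),1]$ with $\frac2{2+\lambda}\ge\frac2{2+\bar\lambda(p)}-\frac\delta2$. By the definition of $\bar\lambda$, inequality (1) fails for some $\theta$ and some $s=s'$, both necessarily positive. Set $\beta=1/\cosh s$ and $v=\beta^2+p(1-\beta^2)\in(0,1)$. Dividing the violated inequality by $\cosh s$ gives
$$\beta A_\theta+D_\theta>v^{\lambda/2}.\tag{18}$$

Let $m_1\ge1$ be the least integer with $v^{m_1}\le T_1^{-2/(2+\lambda)}$. Use $m_0$ unbiased groups and $m_1$ groups of bias $\beta$, so that $m=m_0+m_1$. Take $\sigma=1/2$. By (18),
$$\Gamma\ge D_\theta^{m_0}v^{\lambda m_1/2}=\Omega\big(D_\theta^{m_0}\,T_1^{-\lambda/(2+\lambda)}\big).$$

For every $S$, we have $\sum_g|S\cap G_g|/|G_g|\le k/L\le pm$. In the definition of $X$, bound the factors of the unbiased groups by $1$, and apply the AM–GM inequality to the others. This gives
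$$X\le\Big(\beta^2+(1-\beta^2)\frac{pm}{m_1}\Big)^{m_1}\le\Big(\frac m{m_1}\Big)^{m_1}v^{m_1}\le e^{m_0}\,T_1^{-2/(2+\lambda)}.$$
Lemma 6 now gives
$$R_T^*=\Omega\big(T_1^{2/(2+\lambda)}\,T^{-\delta/4}/m^3\big).$$

In both cases $m\le K\log T$ for a constant $K$. Thus $m^3=O(T^{\delta/4})$, which yields the stated bound.

It remains to check the hypotheses. The assumption $\log T\le c\min\{k,d-k\}$ gives $m\le Kck$ and $L\ge(d-k)/m\ge1/(Kc)$. For small enough $c$, we therefore have $m<k$ and $L^{m_0}\ge T^3\ge4T$. ∎

**Proof of Theorem 9.** Take $m=m_0=\lceil\log(4T)/\log q\rceil\le k-1$ and $\sigma=1/2$, and let $\theta$ maximize $D_\theta$. Since $L\ge(d-k)/m\ge q$, we have $L^m\ge4T$. The AM–GM inequality gives
$$X\le\big(k/(mL)\big)^m\le q^{-m}\le1/(4T).$$
Since $q\ge2$, we also have $\Gamma=e^{-\bar\Lambda m}=\Omega(T^{-\bar\Lambda/\log q})$. Lemma 6 and $m<k$ complete the proof. ∎
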